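\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,enumerate,fullpage,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\vect}{vec}
\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cA}{\mathcal{A}}

\title{Optimal Confidence Regions for Maximin Effects\\ in High-Dimensional Inhomogeneous Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

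\begin{abstract}
Inhomogeneous data often consist of many groups, each too small to determine its own regression vector. Available confidence regions for the maximin effect need low dimension or sparsity. We consider $G$ groups of $n$ observations, $p$ Gaussian predictors and arbitrary dense regression vectors of bounded norm. We determine, with exact constants, the smallest radius of a uniformly valid confidence region for the maximin effect and the largest variance that an estimator can explain in the worst group. Both follow from one fixed-point equation. If $p\log(2G)=o(n^2)$, one procedure attains the minimax values over all neighborhoods of Gram matrices at once, even with far more groups than predictors. If $G=o(p)$, an explicit procedure does as well as an oracle that knows the Gram matrix, and for prediction it needs only $\log(2G)=o(n)$. None of these three conditions can be relaxed from $o$ to $O$. Magging and group distributionally robust ridge regression can miss the optimum by an arbitrarily large factor, however they are tuned.
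\end{abstract}

\section{Introduction}

When a regression changes from one group of observations to the next, the maximin effect of \citet{MB} describes the part on which all groups can rely. It can be estimated by magging, a convex combination of groupwise fits \citep{BM}. \citet{RMB} derived the limit law of magging and confidence ellipsoids, for fixed dimension and under a condition that makes the maximin effect a differentiable function of the regression vectors. \citet{Guo} treated nonregular configurations and sparse high-dimensional models by a sampling method, and \citet{GWHB} developed a version for classification.

The simulations of \citet{RMB} also enter a regime that this theory does not cover. With $80$ predictors, $100$ observations per group and many groups, magging is so biased that the coverage can drop to zero. With more predictors than observations, a small ridge penalty does not restore it. The authors leave the tuning of the penalty and the treatment of its bias open. Behind this lies a more basic question. If no group can be fitted accurately and nothing is sparse, how well can the common effect be located, and how much of its predictive value can be realized? We answer both parts to first order.

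\subsection{Model and notation}

We observe independent groups
\begin{equation}\label{model}
Y_g=X_gb_g+\varepsilon_g,\qquad g=1,\ldots,G.
\end{equation}
The $n$ rows of $X_g$ are independent $\mathcal N_p(0,\Sigma)$ vectors with $\Sigma$ positive definite, and $\varepsilon_g\sim\mathcal N_n(0,\sigma_g^2I)$ is independent of $X_g$. The matrix $B=(b_1,\ldots,b_G)$ and the noise levels are unknown. We call $\Gamma=B^t\Sigma B$ the Gram matrix and put $\lambda=p/n$. For a known constant $K\ge2$ we assume throughout that
\begin{equation}\label{standing}
\max_g\Gamma_{gg}\le K,\qquad 1/K\le\sigma_g^2\le K,\qquad n\le Kp .
\end{equation}
There is no other condition on $B$. Limits are taken as $p\to\infty$, and all parameters except $K$ may depend on $p$. Statements that hold along every sequence of parameters are therefore uniform.

We use two matrices $\hat\Sigma_1,\hat\Sigma_2$. If $\Sigma$ is known, both equal $\Sigma$. Otherwise they are the sample second moment matrices of two further independent sets of $N_0$ predictor vectors, where $p/N_0\to0$. If $nG/p\to\infty$, these sets can be split off from the groups at the cost of $o(n)$ observations each. In that case no knowledge of $\Sigma$ and no extra data are needed.

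We write $|\cdot|$ for the Euclidean norm, $\|x\|_\Sigma^2=x^t\Sigma x$, $\|\cdot\|$ for the operator norm, $\|\cdot\|_F$ for the Frobenius norm and $|\cdot|_\infty$ for the largest absolute entry. The probability simplex in $\R^G$ is $C_G$. Constants $c,C>0$ depend only on $K$.

\subsection{Maximin effect and magging}

The variance explained by $b$ in group $g$ is $V(b,b_g)=2b^t\Sigma b_g-b^t\Sigma b$. The maximin effect $M$ maximizes $\min_gV(b,b_g)$. By \citet{MB},
\[
M=B\alpha^*,\qquad \alpha^*\in\argmin_{\alpha\in C_G}\alpha^t\Gamma\alpha,\qquad \min_gV(M,b_g)=\|M\|_\Sigma^2 .
\]
The weights $\alpha^*$ need not be unique. We write $M=M_\Sigma(B)$. Magging applies this map to groupwise estimates of the $b_g$. We measure a confidence region by its radius in the norm $\|\cdot\|_\Sigma$, so it suffices to consider balls.

\subsection{Aggregation in high dimensions}

For a single group, \citet{Dicker} showed that adaptive ridge regression is asymptotically minimax over spheres. For several groups it is natural to shrink all regression vectors jointly, an idea that goes back to \citet{EM}. High-dimensional risk formulas for multi-task and generalized ridge estimators are given by \citet{Ilbert} and \citet{Jin}. \citet{Blanchard} bound the individual risks of convex combinations of many sample means, and \citet{Niu} obtain rates for learning a low-dimensional subspace that contains all $b_g$. \citet{Fallah} study how sampling error affects the trade-off between the risks of two groups. To our knowledge, the optimal worst-group performance and the optimal size of a confidence region for $M$ have not been determined in the dense high-dimensional model.

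\subsection{Novel contribution and organization of the paper}

We split $\Gamma$ into a part $Q$ that can be learned and a part $E$ that cannot. The best attainable worst-group explained variance is the maximin value of $Q$. The smallest squared radius is the quadratic form of $E$ at the maximin weights. Section~\ref{theory} makes this precise, with matching upper and lower bounds, and shows that the growth conditions are sharp. The optimal predictor has to serve every group at once, so guarantees for the average risk over groups would not suffice. Section~\ref{examples} gives examples, including one where aggregation with nonnegative weights loses almost everything. Limitations are discussed in Section~\ref{discussion}. The appendix contains the definitions of the procedures and all proofs.

\section{Optimal confidence regions for maximin effects}\label{theory}

For $\Gamma\succeq0$ and $t\in(0,\infty)^G$ let
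\[
\cE(\Gamma,t)=\Gamma-\Gamma\big(\Gamma+\lambda\diag(t)\big)^{-1}\Gamma .
\]
The equations
\begin{equation}\label{fixed}
t_g=\sigma_g^2+\cE(\Gamma,t)_{gg},\qquad g=1,\ldots,G,
\end{equation}
have a unique positive solution (Lemma~\ref{lfixed}). With this solution, put $E(\Gamma)=\cE(\Gamma,t)$, $Q(\Gamma)=\Gamma-E(\Gamma)$ and
\begin{equation}\label{values}
\rho(\Gamma)=(\alpha^*)^tE(\Gamma)\alpha^*,\qquad v(\Gamma)=\min_{\alpha\in C_G}\alpha^tQ(\Gamma)\alpha .
\end{equation}
Since $0\preceq E\preceq\Gamma$, the choice of $\alpha^*$ does not affect $\rho$. The number $t_g$ is the effective noise level of group $g$: the part of $b_g$ that cannot be learned is added to its noise.

Our first theorem concerns minimax values over neighborhoods. For a $G\times G$ matrix $\Gamma_0\succeq0$ and given noise levels, define
\[
\cG_\epsilon(\Gamma_0)=\{\Gamma'\succeq0:|\Gamma'-\Gamma_0|_\infty\le\epsilon\},\qquad
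\cB_\epsilon(\Gamma_0)=\{B:B^t\Sigma B\in\cG_\epsilon(\Gamma_0)\},
\]
\[
\rho_\epsilon(\Gamma_0)=\sup_{\Gamma'\in\cG_\epsilon(\Gamma_0)}\rho(\Gamma'),\qquad
v_\epsilon(\Gamma_0)=\inf_{\Gamma'\in\cG_\epsilon(\Gamma_0)}v(\Gamma').
\]
The matrices in $\cG_\epsilon$ may have any rank, also when $G>p$.

\begin{theorem}\label{many}
Let $p\log(2G)=o(n^2)$. Definitions~\ref{dball} and~\ref{dgame} give a ball $\mathbf C$ of radius $\hat r$ and an estimator $\hat b$ such that $\PP[M\in\mathbf C]\to1$ uniformly over \eqref{standing}. For every fixed $\epsilon>0$ and every sequence of centers with $\max_g(\Gamma_0)_{gg}\le K-\epsilon$, the following holds.
\begin{enumerate}[(a)]
\item The procedures, which depend on neither $\Gamma_0$ nor $\epsilon$, satisfy
\[
\sup_{B\in\cB_\epsilon(\Gamma_0)}\EE\,\hat r^2\le\rho_\epsilon(\Gamma_0)+o(1),\qquad
\inf_{B\in\cB_\epsilon(\Gamma_0)}\min_g\EE\,V(\hat b,b_g)\ge v_\epsilon(\Gamma_0)-o(1).
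\]
\item For every ball $\mathbf C'$ of radius $r'$, every estimator $b'$ and every fixed $\eta>0$,
\[
\inf_{B\in\cB_\epsilon(\Gamma_0)}\PP\big[M\in\mathbf C',\ r'^2\le\rho_\epsilon(\Gamma_0)-\eta\big]\to0,\qquad
\inf_{B\in\cB_\epsilon(\Gamma_0)}\min_g\EE\,V(b',b_g)\le v_\epsilon(\Gamma_0)+o(1).
\]
Here $\mathbf C'$ and $b'$ may use $\Gamma_0$, $\epsilon$, $\Sigma$ and the noise levels.
\end{enumerate}
\end{theorem}

Thus $\rho_\epsilon$ is a sharp threshold: it can be reached with coverage tending to one, and below it the worst-case coverage tends to zero. For $n\asymp p$ the theorem allows any $G=e^{o(p)}$. Ties, boundary weights and coinciding groups are all admitted.

With fewer groups than predictors, the neighborhood can be removed and the procedure becomes explicit. It estimates factor loadings of the groups on a small pilot sample, runs one joint ridge regression and applies magging to the result.

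\begin{theorem}\label{exact}
Let $G=o(p)$ and $\log(2G)=o(n)$, and let $\tilde B$ be the estimator of Definition~\ref{dexplicit}.
\begin{enumerate}[(a)]
\item We have
\begin{equation}\label{grams}
|\tilde B^t\Sigma\tilde B-Q(\Gamma)|_\infty+|\tilde B^t\Sigma B-Q(\Gamma)|_\infty=o_P(1),
\end{equation}
and $\hat b=M_{\hat\Sigma_2}(\tilde B)$ satisfies $\min_gV(\hat b,b_g)\ge v(\Gamma)-o_P(1)$.
\item If also $p\log(2G)=o(n^2)$, the ball of Definitions~\ref{dball} and~\ref{dexplicit} satisfies $\PP[M\in\mathbf C]\to1$ and $\hat r^2=\rho(\Gamma)+o_P(1)$.
\item Replace $B$ by $\Sigma^{-1/2}O\Sigma^{1/2}B$, where $O$ is a uniformly distributed rotation. Every estimator $b'$, even one that uses $\Gamma$, $\Sigma$ and the noise levels, satisfies
\[
\min_gV(b',b_g)\le v(\Gamma)+o_P(1),\qquad \|b'-M\|_\Sigma^2\ge\rho(\Gamma)-o_P(1).
\]
\end{enumerate}
\end{theorem}

The rotation in (c) leaves $\Gamma$ unchanged. Hence $v(\Gamma)$ and $\rho(\Gamma)$ are the minimax values over the set of all $B$ with exactly this Gram matrix. For procedures that commute with these rotations, (c) holds at every single $B$. Part (a) allows groups of size $\log^2p$, far too small to estimate an inner product $\Gamma_{gh}$ from the two groups concerned.

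\begin{remark}
Theorem~\ref{exact} covers unequal sizes that are multiples of $n$, since a group of size $jn$ can be treated as $j$ groups with the same vector. It also covers the criterion $\min_g\{V(b,b_g)-c_g\}$ for given offsets $c\in\R^G$. The optimal value is then $\min_{\alpha\in C_G}\{\alpha^tQ\alpha-c^t\alpha\}$, and it is attained by subtracting $c^t\alpha$ in the magging step. The proof is written in this generality. Worst-group squared error and worst-group regret are of this form.
\end{remark}

None of the three growth conditions can be relaxed from $o$ to $O$.

\begin{theorem}\label{sharp}
Let $\Sigma=I$ be known. In each case below there is $\epsilon>0$ such that the assertion holds for all large $p$.
\begin{enumerate}[(a)]
\item Let $n^2\le Kp\log G$ and $nG/p\to\infty$. Every ball of radius $r'$ with coverage at least $0.9$ throughout \eqref{standing} has $\PP[r'^2\ge4\rho_\epsilon(\Gamma)+\epsilon]\ge1/2$ at some parameter.
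\item Let either $G\ge p/K$ and $n\to\infty$, or $n\le K\log G$ and $nG/p\to\infty$. Every estimator $b'$ has $\PP[\min_gV(b',b_g)\le v(\Gamma)-\epsilon]\ge1/3$ at some parameter.
\end{enumerate}
\end{theorem}

In particular, the neighborhoods in Theorem~\ref{many} cannot be dispensed with once $G$ is of order $p$.

\section{Examples}\label{examples}

Completing the square gives
\begin{equation}\label{variational}
x^t\cE(\Gamma,t)x=\min_{\beta\in\R^G}\Big\{(x-\beta)^t\Gamma(x-\beta)+\lambda\sum_gt_g\beta_g^2\Big\}.
\end{equation}
So $\rho(\Gamma)\to0$ if and only if $\|B\beta-M\|_\Sigma\to0$ for some weights with $|\beta|^2=o(n/p)$. These weights must be spread over many groups, but they may have either sign.

\paragraph{Orthogonal groups.} Let $\Gamma=\diag(\gamma_1,\ldots,\gamma_G)$ with $\gamma_g>0$, and let $\sigma_g=1$. The equations \eqref{fixed} decouple, and $E$ is diagonal with
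\[
E_{gg}=\frac{\gamma_g(\lambda-1)-\lambda+\sqrt{\{\gamma_g(\lambda-1)-\lambda\}^2+4\lambda^2\gamma_g}}{2\lambda}.
\]
This is the single-group risk of \citet{Dicker}. The maximin weights are proportional to $1/\gamma_g$, while the weights of the best predictor are proportional to $1/(\gamma_g-E_{gg})$. Estimating $M$ and predicting well in every group thus call for different estimators.

\paragraph{Many identical groups.} Table~3 of \citet{RMB} has $b_g=e_1$ and $G=[0.8p]$, and reports coverage $0.00$ at $n=100$, $p=80$. Uniform weights $\beta$ in \eqref{variational} give $\rho_\epsilon\le4\epsilon+C\lambda/G$. Along this design, the ball of Theorem~\ref{many} covers $M$ with probability tending to one, and its radius tends to zero, as soon as $n/\sqrt{p\log p}\to\infty$.

\paragraph{Nonnegative weights.} Let $\Sigma=I$ and $\sigma_g=1$. Take three environments of sizes $n,n^2,n^2$, where $n=\lceil p^{2/3}\rceil$, with regression vectors
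\[
b_1=e_1,\qquad b_2=e_1+he_2,\qquad b_3=e_1+2he_2
\]
for a fixed $h>0$. Viewed as $2n+1$ groups of size $n$, they satisfy all conditions of Theorem~\ref{exact} for a suitable $K$. Since $b_1=2b_2-b_3$, formula \eqref{variational} gives $|E|_\infty\to0$, so $v(\Gamma)\to1$.

\begin{proposition}\label{reweight}
In this example let $b'$ be either a nonnegative combination of the three separate ridge estimators, or the minimizer of $\sum_{j=1}^3w_j|Y_j-X_jb|^2+\mu|b|^2$ with $w_j\ge0$ and $\mu>0$. All weights and penalties may depend on the data in any way. Then $\min_jV(b',b_j)\le(1+h^2)^{-1}+o_P(1)$.
\end{proposition}

The first class contains magging with any ridge penalties and any rescaling. By convex duality, the second contains the ridge-penalized empirical maximin estimator of \citet{MB} and ridge-penalized group distributionally robust regression \citep{Sagawa}. So better tuning alone cannot make these methods optimal.

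\section{Discussion}\label{discussion}

In high dimensions the data determine a shrunken version of the regression vectors, with Gram matrix $Q$. Magging is the right way to aggregate these jointly shrunken vectors, and $E=\Gamma-Q$ measures the remaining uncertainty about the maximin effect. The differentiability of $M_\Sigma$ plays no role at this order.

The results have limits. They are accurate up to an additive $o(1)$, so they do not give the optimal rate when $\rho\to0$, and the sample splitting is chosen for the proofs rather than for small samples. The procedure of Theorem~\ref{exact} needs only linear algebra and convex programs of polynomial size. That of Theorem~\ref{many} solves a game whose payoffs are Gaussian integrals, and we make no claim about its cost. The proofs use a Gaussian design common to all groups. We do not treat unknown $\Sigma$ when $nG\asymp p$ and no further predictor vectors are available. The optimal radius in the regime of Theorem~\ref{sharp}(a) also remains open.

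\section{Appendix}

We first define the procedures. The proofs of Theorems~\ref{many} and~\ref{exact} are each followed by their lemmata. The last two parts prove Theorem~\ref{sharp} and Proposition~\ref{reweight}.

\subsection{Definitions and formulas}

Put $\ell=\log(2G)$. Under the conditions of either theorem, $\ell=o(n)$. Let $\delta\to0$ so slowly that $\delta^8$ exceeds $\ell/n$, exceeds $p/N_0$ if $\Sigma$ is estimated, and exceeds whichever of $G/p$ and $p\ell/n^2$ are assumed to vanish. In each group set aside four blocks of $m=\lceil\delta n\rceil$ observations. Let $Z_j\in\R^{p\times G}$ have columns $X_g^tY_g/m$, computed on block $j$. Let $\hat y_g$ be the mean squared response in block 3 of group $g$. The \emph{pilot} consists of $\hat\Sigma_1$ and blocks 1 to 3. The \emph{main sample} consists of the remaining $n'=(1-o(1))n$ observations of each group.

\begin{definition}[Estimated Gram matrix]
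Let $\hat\Gamma$ be the symmetric part of $Z_1^t\hat\Sigma_1^{-1}Z_2$. Let $\Gamma_+$ be a positive semidefinite matrix nearest to $\hat\Gamma$ in $|\cdot|_\infty$, and let $\check\alpha$ minimize $\alpha^t\Gamma_+\alpha$ over $C_G$.
\end{definition}

\begin{definition}[Joint ridge regression]
For $A=(a_1,\ldots,a_G)\in\R^{k\times G}$ and $s\in(0,\infty)^G$ let $\tilde B(A,s)=\hat UA$, where, on the main sample,
\[
\hat U=\argmin_{U\in\R^{p\times k}}\ \sum_g\frac{|Y_g-X_gUa_g|^2}{s_g}+p\tr(U^t\hat\Sigma_2U).
\]
\end{definition}

\begin{definition}[Confidence ball]\label{dball}
For a center $\hat M$ that does not use block 4, put
\[
\hat r^2=\big(\check\alpha^t\Gamma_+\check\alpha-2\hat M^tZ_4\check\alpha+\hat M^t\hat\Sigma_1\hat M+\delta\big)_+,\qquad
\mathbf C=\{b:\|b-\hat M\|_\Sigma\le\hat r\}.
\]
If $\hat r^2>K$, use instead the ball of squared radius $K$ around zero.
\end{definition}

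For unknown $\Sigma$, the reported set uses $\|\cdot\|_{\hat\Sigma_1}$ and the radius $(1+\delta)\hat r$. With probability tending to one it contains $\mathbf C$ and lies in the concentric ball of radius $(1+2\delta)\hat r$. Estimating the radius on held-out data follows \citet{RvdV}. Two independent copies of the group averages are also used by \citet{Niu}.

\begin{definition}[Procedure of Theorem~\ref{many}]\label{dgame}
Let $\hat\sigma_g^2$ be $\hat y_g-\hat\Gamma_{gg}+\delta$, truncated to $[1/K,K]$. A \emph{rule} is a finite convex combination of estimators $\tilde B(A,\hat\sigma^2)x$ with $A\in\R^{G\times G}$ and $x\in C_G$. It is linear in the responses of the main sample, and we write it as $LY$. Given the pilot and $\Gamma'\succeq0$, the \emph{reference model} has $\Sigma=I$, noise variances $\hat\sigma_g^2$ and a coefficient matrix $B'$ with independent $\mathcal N(0,\Gamma'/p)$ rows. It is conditioned on the event $\cA=\{\|\hat\Sigma_2-I\|\le\delta\}$. Let $f(L,\Gamma',x)$ be the expectation of $V(LY,B'x)$ in this model. With $\cG=\cG_\delta(\Gamma_+)$, choose rules $L_1$ and $L_2$ that maximize, up to $\delta$,
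\[
\min_{\Gamma'\in\cG}f(L,\Gamma',\check\alpha)\qquad\text{and}\qquad\min_{\Gamma'\in\cG}\min_gf(L,\Gamma',e_g),
\]
respectively. Put $\hat M=L_1Y$ and $\hat b=L_2Y$, and replace $\hat b$ by zero if $\hat b^t\hat\Sigma_2\hat b>8K$.
\end{definition}

The payoffs are continuous in the parameters of a rule. Taking the first suitable rule with rational parameters therefore gives a measurable choice.

\begin{definition}[Procedure of Theorem~\ref{exact}]\label{dexplicit}
Put $\tau=\delta\lambda$. Let $T\in\R^{G\times k}$ have the columns $\mu^{-1/2}u$, where $(\mu,u)$ runs through the orthonormal eigenpairs of $\hat\Gamma$ with $\mu>\tau$. Set
\[
\hat A=T^tZ_1^t\hat\Sigma_1^{-1}Z_3,\qquad \hat s_g=\hat y_g-|\hat a_g|^2,\qquad \tilde B=\tilde B(\hat A,\hat s),\qquad \hat M=\tilde B\check\alpha .
\]
If $k=0$ or some $\hat s_g\le0$, set $\tilde B=0$.
\end{definition}

\paragraph{Explicit formula for $\tilde B(A,s)$.}
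All procedures commute with invertible linear maps of the predictors, so we take $\Sigma=I$ from now on. Then $\|\hat\Sigma_j-I\|=O_P(\delta^4)$. Number the observations $(x_i,Y_i)$ of the main sample by $i=1,\ldots,N$, and write $a_i$, $s_i$ and so on for the quantities of the group of $i$. Put $[a]=a\otimes I_p$ and $y_i=Y_i/\sqrt{s_i}$. Let $\Phi$ have the rows $\phi_i=a_i\otimes x_i/\sqrt{ps_i}$, and let
\[
J=\Phi^t\Phi,\qquad\Lambda=I_k\otimes\hat\Sigma_2,\qquad\cR=(I+J)^{-1},\qquad\hat\cR=(\Lambda+J)^{-1}.
\]
Then $\hat\theta:=\sqrt p\vect\hat U=\hat\cR\Phi^ty$ and $\tilde Bx=[Ax]^t\hat\theta/\sqrt p$. Whenever $y=\Phi\theta+\xi$,
\begin{equation}\label{error}
\theta-\hat\theta=\hat\cR(\Lambda\theta-\Phi^t\xi),\qquad
\hat\cR(\Lambda^2+J)\hat\cR=\cR+O(\delta),\qquad\hat\cR\Lambda=\cR+O(\delta).
\end{equation}
The last two relations hold in operator norm on $\cA$. Finally, define the $k\times k$ matrix $R$ by $a^tRa'=p^{-1}\tr([a]^t\cR[a'])$, and put $\bar R=\EE R$.

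\subsection{Proof of Theorem~\ref{many}}

\begin{proof}
As in the theorem of \citet{Pinsker}, a minimax linear rule is matched with a Gaussian prior. Here the risk of a rule is affine in the Gram matrix, and the prior concentrates on the neighborhood whatever the rank of that matrix.

\textbf{Part (1): coverage.} By Lemma~\ref{lnoise}, $|\Gamma_+-\Gamma|_\infty=O_P(\delta^3)$. Lemma~\ref{lfixed}(c) gives $|B\check\alpha-M|=O_P(\delta^{3/2})$. Given all data outside block 4, $\hat M^t(Z_4-B)\check\alpha$ has mean zero and variance at most $C|\hat M|^2/m$. So for any center with $|\hat M|=O_P(1)$, the radius before truncation at $K$ satisfies
\begin{equation}\label{radius}
\hat r^2=|\hat M-M|^2+\delta+o_P(\delta).
\end{equation}
The substitute ball always contains $M$. Coverage thus follows from the bound on $\hat M$ in Part (3).

\textbf{Part (2): the payoff.} By Lemma~\ref{lnoise}, with probability tending to one,
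\begin{equation}\label{good}
\Gamma\in\cG\subset\cG_{\epsilon+2\delta}(\Gamma_0),\qquad\sigma_g^2\le\hat\sigma_g^2\le\sigma_g^2+2\delta\ \text{ for all }g,\qquad\cA\text{ holds}.
\end{equation}
Condition on such a pilot and on $\cA$. Write $LY=\sum_gL^{(g)}Y_g$, put $\beta_g=p^{-1}\EE\tr(L^{(g)}X_g)$, and let $q(L,\Gamma')=\EE|LY|^2$ in the reference model. Since $\EE\,b_g'b_h'^t=\Gamma'_{gh}I/p$,
\[
f(L,\Gamma',x)=2x^t\Gamma'\beta-q(L,\Gamma').
\]
The function $q$ is convex in $L$. It is affine and nondecreasing in $\Gamma'$ and in the noise variances. Expanding $\EE|LY-B'\beta|^2\ge0$ gives
\begin{equation}\label{qbeta}
q(L,\Gamma')\ge\beta^t\Gamma'\beta .
\end{equation}
Rules commute with rotations, and the law of the design and $\hat\Sigma_2$ given $\cA$ is rotation invariant. So $\EE V(LY,Bx)$ is unchanged if the true $B$ is replaced by $OB$ for a uniform rotation $O$. The matrix $OB$ has the same second moments as $B'$ with $\Gamma'=\Gamma$. Hence, in the true model,
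\begin{equation}\label{transfer}
\EE V(LY,Bx)\ge f(L,\Gamma,x).
\end{equation}

Let $L_{\Gamma',x}$ be the rule $\tilde B(A,\hat\sigma^2)x$ with $A=\Gamma'^{1/2}$. In the reference model, $B'x=[Ax]^t\theta/\sqrt p$ and $y=\Phi\theta+\xi$ with $(\theta,\xi)$ standard normal. By \eqref{error} and Lemma~\ref{lresolvent}, its mean squared error for $B'x$ is $x^tE(\Gamma')x+o(1)$. Therefore
\begin{equation}\label{response}
f(L_{\Gamma',x},\Gamma',x)=x^tQ(\Gamma')x+o(1),\qquad q(L_{\Gamma',x},\Gamma')\le C,
\end{equation}
uniformly over $x\in C_G$ and over $\Gamma'$ with diagonal at most $K+1$.

\textbf{Part (3): the radius.} We use the minimax theorem of \citet{Fan}: supremum and minimum can be exchanged for a function that is concave on a convex set in its first argument, and continuous and convex on a compact convex set in its second. With \eqref{response} it gives
\[
\sup_L\min_{\Gamma'\in\cG}f(L,\Gamma',\check\alpha)\ge\inf_{\Gamma'\in\cG}\check\alpha^tQ(\Gamma')\check\alpha-o(1).
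\]
We have $|\hat M-B\check\alpha|^2=\check\alpha^t\Gamma\check\alpha-V(\hat M,B\check\alpha)$. By \eqref{transfer} and Lemma~\ref{lfixed}(c) and (d), its conditional expectation is at most
\[
\sup_{\Gamma'\in\cG}\check\alpha^tE(\Gamma')\check\alpha+o(1)\le\sup_{\Gamma'\in\cG}\rho(\Gamma')+o(1)\le\rho_\epsilon(\Gamma_0)+o(1).
\]
The middle expression is bounded throughout \eqref{standing}, so $|\hat M|=O_P(1)$. As the final $\hat r^2$ is at most $K$, \eqref{radius} gives the first assertion of (a).

\textbf{Part (4): explained variance.} The payoff is not jointly convex in $(\Gamma',x)$, so we apply the minimax theorem to probability measures $\pi$ on $\cG\times\{1,\ldots,G\}$. Given $\pi$, put
\[
\bar\Gamma=\EE_\pi\Gamma',\qquad\alpha=\EE_\pi e_g,\qquad z=\EE_\pi\Gamma'e_g,\qquad d=z-\bar\Gamma\alpha,\qquad\Gamma''=\bar\Gamma+dd^t/\delta .
\]
Then $|d|_\infty\le2\delta$ and $\Gamma''\in\cG_{\epsilon+6\delta}(\Gamma_0)$. Respond with $L=L_{\Gamma'',\alpha}$. By \eqref{qbeta} and \eqref{response}, $(d^t\beta)^2\le\delta\beta^t\Gamma''\beta\le C\delta$. Also $z-\Gamma''\alpha=(1-d^t\alpha/\delta)d$, where the factor is at most 3 in absolute value. Since $\bar\Gamma\preceq\Gamma''$,
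\[
\EE_\pi f(L,\Gamma',e_g)=2z^t\beta-q(L,\bar\Gamma)\ge f(L,\Gamma'',\alpha)-C\sqrt\delta\ge v_{\epsilon+6\delta}(\Gamma_0)-o(1).
\]
By \eqref{transfer} and Lemma~\ref{lfixed}(d), the conditional expectation of $V(L_2Y,b_g)$ is at least $v_\epsilon(\Gamma_0)-o(1)$ for all $g$. On $\cA$, the replacement by zero occurs only if $|L_2Y|^2>4K$, and then it increases every $V$. After the replacement, $|V(\hat b,b_g)|\le C(1+\|\hat\Sigma_2^{-1}\|)$. This has bounded second moment because $p/N_0\to0$. So the complement of \eqref{good} contributes $o(1)$, and (a) is proved.

\textbf{Part (5): lower bounds.} Let $\epsilon'=\epsilon-(\ell/p)^{1/4}$, fix $\Gamma'\in\cG_{\epsilon'}(\Gamma_0)$ and $\alpha\in C_G$, and draw the rows of $B$ independently from $\mathcal N(0,\Gamma'/p)$. By Bernstein's inequality, $|B^tB-\Gamma'|_\infty=O_P(\sqrt{\ell/p})$. Hence $B\in\cB_\epsilon(\Gamma_0)$ with probability tending to one. Use all observations, $A=\Gamma'^{1/2}$ and $s=\sigma^2$. The posterior of $B\alpha$ is Gaussian with some mean $\mu$ and covariance $[A\alpha]^t\cR[A\alpha]/p$. This matrix has norm at most $K/p$ and, by Lemma~\ref{lresolvent}, trace $\alpha^tE(\Gamma')\alpha+o_P(1)$. So $\Delta=B\alpha-\mu$ satisfies
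\begin{equation}\label{three}
\langle u,\Delta\rangle=o_P(1),\qquad|\Delta|^2=\alpha^tE(\Gamma')\alpha+o_P(1),\qquad|\mu|^2=\alpha^tQ(\Gamma')\alpha+o_P(1)
\end{equation}
for every unit vector $u$ computed from the data. The third relation follows from the first two. For any estimator $b'$, let $u_1$ and $u_2$ be the directions of $b'$ and $b'-\mu$. Then
\begin{equation}\label{converse}
\begin{aligned}
\sum_g\alpha_gV(b',b_g)&\le\langle u_1,B\alpha\rangle^2\le\alpha^tQ(\Gamma')\alpha+o_P(1),\\
|b'-B\alpha|^2&\ge|\Delta|^2-\langle u_2,\Delta\rangle^2=\alpha^tE(\Gamma')\alpha+o_P(1).
\end{aligned}
\end{equation}
Both relations remain true if the prior is conditioned on $\cB_\epsilon(\Gamma_0)$.

In the first, choose $(\Gamma',\alpha)$ to attain $v_{\epsilon'}$ up to $o(1)$. Since $V\le K$ on $\cB_\epsilon(\Gamma_0)$, the bound passes to expectations. In the second, let $b'$ be the center of $\mathbf C'$, choose $\Gamma'$ to attain $\rho_{\epsilon'}$ up to $o(1)$, and let $\alpha$ be its maximin weights. Then $|B\alpha-M|=o_P(1)$ by Lemma~\ref{lfixed}(c). Lemma~\ref{lfixed}(d) now yields (b).
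\end{proof}

\begin{lemma}\label{lfixed}
Let all Gram matrices have diagonal at most $K+1$.
\begin{enumerate}[(a)]
\item Equation \eqref{fixed} has a unique positive solution.
\item If a positive $t'$ solves \eqref{fixed} up to errors of size $\eta\le1/(2K)$, then $|\cE(\Gamma,t')-E(\Gamma)|_\infty\le C\eta$.
\item Let $|\Gamma_1-\Gamma_2|_\infty\le\eta$ and let $\alpha_j$ be maximin weights of $\Gamma_j$. Then $(\alpha_1-\alpha_2)^t\Gamma_2(\alpha_1-\alpha_2)\le2\eta$ and $|\alpha_1^tE(\Gamma_2)\alpha_1-\rho(\Gamma_2)|\le C\sqrt\eta$.
\item If $\epsilon'\to\epsilon>0$, then $\rho_{\epsilon'}-\rho_\epsilon\to0$ and $v_{\epsilon'}-v_\epsilon\to0$, uniformly in the center.
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{variational}, $0\preceq\cE\preceq\Gamma$, $\cE$ is nondecreasing in both arguments, and $\cE(\kappa\Gamma,\kappa t)=\kappa\cE(\Gamma,t)$. Iterating \eqref{fixed} from $t=\sigma^2$ gives a bounded increasing sequence, whose limit $t$ is a solution. For $t'$ as in (b) let $\kappa=\max_g\max(t_g'/t_g,t_g/t_g')$. Then $\kappa^{-1}\cE(\Gamma,t)\preceq\cE(\Gamma,t')\preceq\kappa\cE(\Gamma,t)$. If $t_g'=\kappa t_g$, we get $\kappa t_g\le\eta+\sigma_g^2+\kappa(t_g-\sigma_g^2)$. If $t_g=\kappa t_g'$, we get $\kappa t_g'\le\sigma_g^2+\kappa(t_g'-\sigma_g^2+\eta)$. In both cases $(\kappa-1)\sigma_g^2\le\kappa\eta$, so $\kappa\le1+2K\eta$. This proves (b), and uniqueness for $\eta=0$.

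For (c), the optimality of $\alpha_2$ and $\alpha_1$ gives
\[
(\alpha_1-\alpha_2)^t\Gamma_2(\alpha_1-\alpha_2)\le\alpha_1^t\Gamma_2\alpha_1-\alpha_2^t\Gamma_2\alpha_2\le2\eta .
\]
The second claim follows from $0\preceq E(\Gamma_2)\preceq\Gamma_2$.

For (d), let $\Gamma'\in\cG_\epsilon(\Gamma_0)$ and $0<\kappa<1$. Then $\Gamma''=(1-\kappa)\Gamma'+\kappa\Gamma_0$ lies in $\cG_{(1-\kappa)\epsilon}(\Gamma_0)$. Comparing the two iterations step by step gives $E(\Gamma'')\succeq(1-\kappa)E(\Gamma')$. Hence $v(\Gamma'')\le v(\Gamma')+C\kappa$ and, by (c), $\rho(\Gamma'')\ge\rho(\Gamma')-C\sqrt\kappa$. Monotonicity in $\epsilon$ completes the proof.
\end{proof}

The next proof uses the leave-one-out method of \citet{SB}. The error must not depend on $k$ or $N$, both of which can be nearly exponential in $p$.

\begin{lemma}\label{lresolvent}
Let $|a_g|\le C$ and $c\le s_g\le C$, with $k$ and $G$ arbitrary. Put
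\[
t_g'=\frac n{n'}(s_g+a_g^t\bar Ra_g),\qquad H=\sum_g\frac{a_ga_g^t}{\lambda t_g'},\qquad R_0=(I+H)^{-1}.
\]
Then $\|\bar R-R_0\|\le C/\sqrt p$, and $\PP[|u^t(R-\bar R)u'|>x]\le2e^{-cp^2x^2}$ for unit vectors $u,u'$. If $A^tA=\Gamma'$ and $\max_g|s_g-\sigma_g^2|\to0$, then $|A^t\bar RA-E(\Gamma')|_\infty\to0$.
\end{lemma}

\begin{proof}
We have $d\cR=-\cR(d\Phi^t\Phi+\Phi^td\Phi)\cR$, $\|\Phi\cR\|\le1$, $\|[u]\|_F=\sqrt p$ and $\|d\Phi\|_F\le C\|dX\|_F/\sqrt p$. So $u^tRu'$ is a $C/p$-Lipschitz function of the design. This gives the tail bound.

In the next two paragraphs write $a_i$ for $a_i/\sqrt{s_i}$, so that $H=p^{-1}\sum_ia_ia_i^t/(1+a_i^t\bar Ra_i)$. Let $\cR_i$ be $\cR$ without observation $i$, and put
\[
F_i=[u]^t\cR_i[a_i],\qquad h_i=x_i^tF_ix_i/p,\qquad q_i=\phi_i^t\cR_i\phi_i,\qquad\kappa_i^2=\EE\|F_i\|_F^2/p .
\]
We have $\cR\phi_i=\cR_i\phi_i/(1+q_i)$ and $R_0\otimes I-\cR=\cR(J-H\otimes I)(R_0\otimes I)$. Therefore
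\begin{equation}\label{loo}
u^t(R_0-\bar R)u'=\frac1p\sum_i(a_i^tR_0u')\Big\{\EE\frac{h_i}{1+q_i}-\frac{u^t\bar Ra_i}{1+a_i^t\bar Ra_i}\Big\}.
\end{equation}
Given $\cR_i$, the variance of $q_i$ is at most $C/p$. Its conditional mean is within $C/p$ of $a_i^tRa_i$, because $\cR_i-\cR$ has rank one and norm at most one. With the tail bound, $\EE(q_i-a_i^t\bar Ra_i)^2\le C/p$. Also $\EE h_i^2\le3\kappa_i^2$, and the Sherman--Morrison formula gives
\[
|\EE h_i-u^t\bar Ra_i|\le p^{-1}\EE\big(|[u]^t\cR_i\phi_i|\,|[a_i]^t\cR_i\phi_i|\big)\le C\kappa_i/p .
\]
So the brace in \eqref{loo} is at most $C\kappa_i/\sqrt p$ in absolute value.

Since $q_i\le C|x_i|^2/p$, and the length and direction of $x_i$ are independent, $\EE|[u]^t\cR\phi_i|^2\ge c\kappa_i^2$. Hence $\sum_i\kappa_i^2\le C\,\EE\tr([u]^t\cR J\cR[u])\le Cp$. Moreover $\sum_i(a_i^tR_0u')^2\le Cp\,u'^tR_0HR_0u'\le Cp$. The Cauchy--Schwarz inequality bounds \eqref{loo} by $C/\sqrt p$.

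Finally, $A^tR_0A=\cE(\Gamma',t')$ by the Woodbury formula. So $t'$ solves \eqref{fixed} for $\Gamma'$ up to $o(1)$, and Lemma~\ref{lfixed}(b) applies.
\end{proof}

\begin{lemma}\label{lnoise}
Let $\Xi_j=Z_j-B$. If $P$ is independent of block $j$ and has rank at most $d$, then
\begin{equation}\label{noise}
\|P\Xi_j\|=O_P\Big(\|P\|\sqrt{\tfrac{d+G}m}\Big),\qquad\max_g|P\Xi_je_g|=O_P\Big(\|P\|\sqrt{\tfrac{d+\ell}m}\Big).
\end{equation}
Also $\max_g|\hat y_g-\Gamma_{gg}-\sigma_g^2|=O_P(\delta^3)$. If $p\ell/n^2\le\delta^8$, then $|\hat\Gamma-\Gamma|_\infty=O_P(\delta^3)$.
\end{lemma}

\begin{proof}
Let $\chi_g$ be the mean squared response of group $g$ in block $j$, divided by $\Gamma_{gg}+\sigma_g^2$. Then $m\chi_g\sim\chi_m^2$, so $\max_g|\chi_g-1|=O_P(\sqrt{\ell/m})$ and $\sum_g(\chi_g-1)^2=O_P(G/m)$. Given the responses, the columns of $\Xi_j$ are independent and Gaussian, with means $(\chi_g-1)b_g$ and covariances at most $C\chi_gI/m$. The means obey \eqref{noise}, the first bound even in Frobenius norm. For the centered part, \eqref{noise} follows from the usual net argument and from a union bound over $g$.

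The same description shows that, for $G$ unit vectors independent of the block, all inner products with the columns of $\Xi_j$ are $O_P(\sqrt{\ell/m})$. The columns of $\Xi_1$ have lengths $O_P(\sqrt{p/m})$, uniformly. Expanding $\hat\Gamma$ gives $|\hat\Gamma-\Gamma|_\infty=O_P(\delta^4+\sqrt{\ell/m}+\sqrt{p\ell}/m)$.
\end{proof}

\subsection{Proof of Theorem~\ref{exact}}

\begin{proof}
Call $(A,s)$ \emph{adequate} if $k\le G$ and there is $U\in\R^{p\times k}$ such that $W=B-UA$, with columns $w_g$, satisfies
\begin{equation}\label{adequate}
\|U^tU-I\|+\max_g|U^tw_g|+\|W\|^2/\lambda+\max_g\big|s_g-\sigma_g^2-|w_g|^2\big|\to0 .
\end{equation}
The $w_g$ need not be small. The bound on $\|W\|$ will make them act like independent noise.

\textbf{Part (a).} By Lemma~\ref{lpilot}, $(\hat A,\hat s)$ satisfies \eqref{adequate} in probability, with $U$ determined by $B$ and the pilot. Conditioning on the pilot, Lemma~\ref{lridge} gives \eqref{grams}. Hence $\hat Q=\tilde B^t\hat\Sigma_2\tilde B$ satisfies $|\hat Q-Q|_\infty=o_P(1)$. Let $\hat\alpha$ minimize $\alpha^t\hat Q\alpha-c^t\alpha$ over $C_G$, where $c=0$ in the theorem. The first-order condition gives, uniformly in $g$,
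\[
V(\tilde B\hat\alpha,b_g)-c_g=2(\hat Q\hat\alpha)_g-c_g-\hat\alpha^t\hat Q\hat\alpha+o_P(1)\ge\hat\alpha^t\hat Q\hat\alpha-c^t\hat\alpha-o_P(1).
\]
The right side is $\min_\alpha\{\alpha^tQ\alpha-c^t\alpha\}-o_P(1)$.

\textbf{Part (b).} By \eqref{grams} and Lemma~\ref{lfixed}(c),
\[
|\hat M-B\check\alpha|^2=\check\alpha^tE\check\alpha+o_P(1)=\rho(\Gamma)+o_P(1).
\]
Now apply \eqref{radius}.

\textbf{Part (c).} We may write $B=UA$ with $A=\Gamma^{1/2}$ and $U$ uniform among the $p\times G$ matrices with orthonormal columns. Compute $\tilde B(A,\sigma^2)$ from all observations, with $\hat\Sigma_2=I$. For $\alpha\in C_G$ put $\mu=\tilde B(A,\sigma^2)\alpha$. The pair $(A,\sigma^2)$ is adequate with $W=0$, so Lemma~\ref{lridge} gives the last two relations of \eqref{three} for $\Gamma'=\Gamma$. Lemma~\ref{lstein} gives the first. Apply \eqref{converse}, once with the minimizer of $\alpha^tQ\alpha-c^t\alpha$ and once with $\alpha^*$.
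\end{proof}

\begin{lemma}\label{lpilot}
The pair $(\hat A,\hat s)$ satisfies \eqref{adequate} in probability.
\end{lemma}

\begin{proof}
Let $\Omega=\hat\Sigma_1^{-1}$ and let $P_B$ be the projection on the column space of $B$. Since $m\tau\ge\delta^2p$ and $G\le\delta^8p$, \eqref{noise} gives
\[
\|\Xi_1\|=O_P(\sqrt\tau/\delta),\qquad\|P_B\Omega\Xi_j\|=O_P(\delta^3\sqrt\tau),\qquad\|\Xi_1^t\Omega\Xi_2\|=O_P(\delta^2\tau).
\]
Thus $|x^t(\hat\Gamma-\Gamma)x|\le o_P(1)(|Bx|^2+\tau|x|^2)$ uniformly in $x$. As $T^t\hat\Gamma T=I$ and $\|T\|^2\le1/\tau$, the matrix $U_0=BT$ satisfies $\|U_0^tU_0-I\|=o_P(1)$. Taking traces gives $k\le2\tr\Gamma/\tau$ with probability tending to one, so $k/m=O_P(\delta^6)$. With probability tending to one, we also have $|Bx|^2\le3\tau|x|^2$ for all $x$ orthogonal to the columns of $T$. Let $B_\perp$ be the residual of $B$ after projection on the columns of $U_0$. It follows that $\|B_\perp\|^2\le3\tau$, and the columns of $B_\perp$ have length at most $\sqrt K$.

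Put $F=\Omega Z_1T$, so that $\hat A=F^t(B+\Xi_3)$. The bounds above give $\|F\|=O_P(1/\delta)$ and $\|P_B(F-U_0)\|=o_P(1)$. Hence $\|F^tU_0-I\|=o_P(1)$. Define $U=U_0(F^tU_0)^{-1}$. Then $\|U-U_0\|=o_P(1)$ and $UF^tU_0=U_0$. Since $U_0^tB_\perp=0$,
\[
W=B-U\hat A=B_\perp-U(F-U_0)^tP_BB_\perp-UF^t\Xi_3 .
\]
By \eqref{noise} with $P=F^t$, we have $\|F^t\Xi_3\|=O_P(\delta^2\sqrt\tau)$ and $\max_g|F^t\Xi_3e_g|=O_P(\delta^2)$. So $\|W\|^2=O_P(\tau)=o_P(\lambda)$, and the columns of $W-B_\perp$ vanish uniformly. This gives $\max_g|U^tw_g|=o_P(1)$, and then $|b_g|^2=|\hat a_g|^2+|w_g|^2+o_P(1)$ uniformly. The claim about $\hat s_g$ follows from Lemma~\ref{lnoise}.
\end{proof}

\begin{lemma}\label{lridge}
Let $G=o(p)$. If $(A,s)$ is deterministic and adequate, then $\tilde B(A,s)$ satisfies \eqref{grams}.
\end{lemma}

\begin{proof}
By \eqref{adequate}, $|a_g|$, $|w_g|$, $s_g$ and $1/s_g$ are bounded. Replace $(U,W)$ by $(OU,OW)$, with $O$ uniform on $SO(p)$. This does not change the law of the matrices in \eqref{grams}. Then $y=\Phi\theta+\xi$ with $\theta=\sqrt p\vect(OU)$ and $\xi_i=(x_i^tOw_i+\varepsilon_i)/\sqrt{s_i}$. In the next two steps, moments are conditional on the design and $\hat\Sigma_2$.

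\emph{Second moments.} We have $\Cov(\theta)=U^tU\otimes I$ and $\Cov(\xi)=\Psi\Psi^t+\diag(\sigma_i^2/s_i)$, where $\Psi$ has the rows $w_i\otimes x_i/\sqrt{ps_i}$. The rows of $\Cov(\xi,\theta)$ are $U^tw_i\otimes x_i/\sqrt{ps_i}$. Since $\|\sum_iw_iw_i^t\|\le n\|W\|^2=o(p)$, Lemma~\ref{lgram} applies to both families of rows. So $(\theta,\xi)$ has covariance $I+o_P(1)$ in operator norm. By \eqref{error}, $\Cov(\theta-\hat\theta)$ and $\Cov(\theta-\hat\theta,\theta)$ are both $\cR+o_P(1)$. Consequently
\[
\Cov(\hat\theta)=I-\cR+o_P(1),\qquad\Cov(\hat\theta,\theta)=I-\cR+o_P(1).
\]
Next let $\omega_h=\sqrt p\,Ow_h$. Uniformly in $h$,
\[
\|\Cov(\theta,\omega_h)\|_F^2=p|U^tw_h|^2=o(p),\qquad
\|\Cov(\xi,\omega_h)\|_F^2=\sum_i\frac{\langle w_i,w_h\rangle^2|x_i|^2}{ps_i}=o_P(p).
\]
By \eqref{error}, $\hat\theta$ is a bounded linear image of $(\theta,\xi)$, so $\|\Cov(\hat\theta,\omega_h)\|_F^2=o_P(p)$. Now $\tilde b_g=[a_g]^t\hat\theta/\sqrt p$ and $Ob_h=([a_h]^t\theta+\omega_h)/\sqrt p$. The conditional means of $\langle\tilde b_g,\tilde b_h\rangle$ and $\langle\tilde b_g,Ob_h\rangle$ are therefore $a_g^t(I-R)a_h+o_P(1)$, uniformly in $g,h$. By Lemma~\ref{lresolvent} we may replace $R$ by $R_0$.

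\emph{Concentration.} The vector made of $\sqrt p\vect O$ and the standardized noise is centered and has identity covariance. It satisfies a logarithmic Sobolev inequality with a universal constant, by \citet[Theorem 5.16]{Meckes} and tensorization. Each of $\tilde b_g\pm\tilde b_h$ and $\tilde b_g\pm Ob_h$ is a linear image of it. With probability tending to one, all these images have covariance of norm at most $C/p$, so their lengths are $C/\sqrt p$-Lipschitz functions. By a union bound, all lengths are within $O_P(\sqrt{\log(p)/p})$ of their root mean squares. Polarization shows that both matrices in \eqref{grams} equal $A^t(I-R_0)A+o_P(1)$ in $|\cdot|_\infty$.

\emph{Identification of the limit.} Let $D=\diag(1/(\lambda t_g'))$, so that $H=ADA^t$ and $\cE(\Gamma,t')=B^t(I+BDB^t)^{-1}B$. The map $Z\mapsto(I+ZZ^t)^{-1}$ is 1-Lipschitz in operator norm, by the resolvent identity and $\|(I+ZZ^t)^{-1}Z\|\le1/2$. Since $\|WD^{1/2}\|\to0$,
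\[
(I+BDB^t)^{-1}=(I+UHU^t)^{-1}+o(1)=I-U(I-R_0)U^t+o(1).
\]
The second step uses the Woodbury formula and the fact that $I+H^{1/2}U^tUH^{1/2}$ lies between $(1\pm o(1))(I+H)$. As $U^tb_g=a_g+o(1)$ uniformly, we get, in $|\cdot|_\infty$,
\[
\cE(\Gamma,t')=\Gamma-A^t(I-R_0)A+o(1).
\]
The diagonal of the right side is $|w_g|^2+a_g^tR_0a_g+o(1)=t_g'-\sigma_g^2+o(1)$. So $t'$ solves \eqref{fixed} up to $o(1)$. Lemma~\ref{lfixed}(b) gives $|A^t(I-R_0)A-Q|_\infty\to0$.
\end{proof}

\begin{lemma}\label{lgram}
Let $N\le Kp^2$, and let $v_1,\ldots,v_N$ be vectors of dimension at most $p$ with $|v_i|\le C$ and $\eta:=\|\sum_iv_iv_i^t\|/p\to0$. If $\Psi$ has the rows $v_i\otimes x_i/\sqrt p$, then $\EE\|\Psi\Psi^t-\diag(|v_i|^2)\|\to0$.
\end{lemma}

\begin{proof}
Let a matrix $Z$, with both dimensions at most $d$, have independent rows $\mathcal N(0,S_i)$. Corollary~2.2 and Lemma~2.5 of \citet{BBvH} give
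\[
\EE\|Z\|\le C\Big(\max_i(\tr S_i)^{1/2}+\Big\|\sum_iS_i\Big\|^{1/2}+\max_i\|S_i\|^{1/2}(\log d)^{3/2}\Big).
\]
With $S_i=v_iv_i^t\otimes I/p$ this yields $\EE\|\Psi\|\le C$. Let $\Psi'$ be an independent copy. The matrices $\Psi_\pm=(\Psi\pm\Psi')/\sqrt2$ are again independent copies, and $\Psi\Psi^t-\Psi'\Psi'^t=\Psi_+\Psi_-^t+\Psi_-\Psi_+^t$. By Jensen's inequality, the expectation in the lemma is at most $2\EE\|\Psi\Psi'^t\|$. Given $\Psi'$, the rows of $\Psi\Psi'^t$ are independent with covariances $\Psi'S_i\Psi'^t$. Their traces are
\[
p^{-2}\sum_j\langle v_i,v_j\rangle^2|x_j'|^2\le C\eta\max_j|x_j'|^2/p .
\]
Their sum has norm at most $\eta\|\Psi'\|^2$, and each has norm at most $C\|\Psi'\|^2/p$. Hence $\EE\|\Psi\Psi'^t\|\le C(\sqrt\eta+p^{-1/2}(\log p)^{3/2})$.
\end{proof}

The last lemma shows that no statistic is correlated with the ridge residual, although the prior is now far from Gaussian in total variation.

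\begin{lemma}\label{lstein}
In the setting of Part (c), every unit vector $u$ computed from the data satisfies $\EE\langle u,B\alpha-\mu\rangle^2\le C(1/p+nG/p^2)$.
\end{lemma}

\begin{proof}
Identify $p\times G$ matrices with their vectorizations, and put $\theta=\sqrt p\,U$ and $\Pi H=UH^tU$. The map $\Pi$ is a self-adjoint contraction. For smooth $F$ and a fixed matrix $H$,
\begin{equation}\label{stiefel}
\EE\langle\nabla F(\theta),H-\Pi H\rangle=(1-1/p)\,\EE\,F(\theta)\langle H,\theta\rangle .
\end{equation}
Indeed, by rotation invariance, the derivative of $F(\sqrt pU)(HU^t)_{jl}$ along $(e_je_l^t-e_le_j^t)U$ has mean zero. Sum over $j$ and $l$. The derivatives of $F$ add up to $\sqrt p\langle\nabla F,H-\Pi H\rangle$, and those of $(HU^t)_{jl}$ add up to $-(p-1)\langle H,U\rangle$.

Let $a=A\alpha$, $H_0=ua^t$, $H=\cR H_0$ and $\zeta=\langle H_0,\theta-\hat\theta\rangle=\sqrt p\langle u,B\alpha-\mu\rangle$. The gradient of the log-likelihood is $S=\Phi^t(y-\Phi\theta)$, and $\zeta=\langle H,\theta-S\rangle$ by \eqref{error}. For fixed data, apply \eqref{stiefel} to $\zeta$ times the likelihood, and then integrate over the data. This gives $\EE\langle H_0+\zeta S,H-\Pi H\rangle=(1-1/p)\EE\,\zeta\langle H,\theta\rangle$, that is,
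\begin{equation}\label{zeta}
\EE\zeta^2=\EE\langle H_0,H-\Pi H\rangle+p^{-1}\EE\,\zeta\langle H,\theta\rangle-\EE\,\zeta\langle H,\Pi S\rangle .
\end{equation}
The first term is at most $2K$, and $p^{-1}|\langle H,\theta\rangle|\le\sqrt{KG/p}$.

For the last term we need that, for fixed $x$, $H'$ and $a'$,
\begin{equation}\label{fourth}
\EE(x^tUH'^tUa')^2\le3|x|^2|a'|^2\|H'\|_F^2/p^2 .
\end{equation}
By invariance we may take $a'=e_1$. The expression is then $\sum_j\langle x,Ue_j\rangle\langle H'e_j,Ue_1\rangle$. Sign changes of the columns of $U$ show that its terms are orthogonal. Each is bounded by the Cauchy--Schwarz inequality and $\EE\langle x,Ue_j\rangle^4\le3|x|^4/p^2$.

Now $|\langle H,\Pi S\rangle|\le|[a]^t\cR\Pi S|$, which no longer involves $u$. Given the design and $U$, the vector $S$ is a combination of the $\phi_i$ with independent standard normal coefficients. Moreover $U$ is independent of the design. So \eqref{fourth} with $H'=\cR(e_ja^t)$ gives
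\[
\EE|[a]^t\cR\Pi S|^2=\sum_{j=1}^p\sum_{i=1}^{nG}\EE\langle\Pi\cR(e_ja^t),\phi_i\rangle^2\le CnG/p .
\]
The Cauchy--Schwarz inequality in \eqref{zeta} yields $\EE\zeta^2\le C(1+nG/p)$.
\end{proof}

\subsection{Proof of Theorem~\ref{sharp}}

\begin{proof}
In all cases $G\to\infty$. Let $\eta>0$ be a small constant depending on $K$, and let $u$ be uniform on the unit sphere of $e_1^\perp$. Suppose that the law of the data given $u$ has Kullback--Leibler divergence at most $I_0$ from a fixed law. Under that fixed law, any unit vector $\hat u$ computed from the data has $\PP[\langle\hat u,u\rangle^2\ge x]\le2e^{-(p-1)x/2}$. The data processing inequality then gives, under the true law, for fixed $x>0$ and large $p$,
\begin{equation}\label{fano}
\PP[\langle\hat u,u\rangle^2\ge x]\le\frac{I_0+\log2}{(p-1)x/2-\log2}.
\end{equation}

\textbf{Part (a).} Under $\PP_0$ let $b_1=\eta(e_1+u)/2$ and $\sigma_1^2=1-\eta^2/4$, and let all other groups have $b_g=\eta e_1$ and $\sigma_g=1$. Under $\PP_1$, one uniformly chosen group $j\ge2$ has instead $b_j=\eta(e_1-u)$ and $\sigma_j^2=1-\eta^2$. The maximin effects are $b_1$ and $(4b_1+b_j)/5=\eta(3e_1+u)/5$, respectively.

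Take as reference the law without the $u$-components and with unit noise. Consider a group with $u$-component $\kappa u$ and noise variance $1-\kappa^2$. By Mehler's formula, its likelihood ratios for $u$ and $u'$ have inner product $(1-\kappa^2\langle u,u'\rangle)^{-n}$. Centered likelihood ratios of different groups are orthogonal. So the squared $L^2$-distance between the densities of $\PP_0$ and $\PP_1$ is at most
\[
\frac{\EE\exp(3n\eta^2|\langle u,u'\rangle|)}{G-1}\le\frac2{G-1}\exp\Big(\frac{9n^2\eta^4}{2(p-1)}\Big)\to0,
\]
where $u'$ is an independent copy of $u$. Hence the total variation distance vanishes.

Under $\PP_0$, apply \eqref{fano} with $I_0=n\eta^2$ and $x=1/5$ to the direction of the $e_1^\perp$-component of the center of the ball. With probability at least $1-C\eta^2$, the center has squared distance at least $\eta^2/5$ from $M$. By the coverage assumption, $r'^2\ge\eta^2/5$ with probability above $1/2$ under $\PP_0$, and then also under $\PP_1$. For any parameter in the support of $\PP_1$, use \eqref{variational} with $\beta$ spreading the mass $3/5$ evenly over the groups other than $1$ and $j$. With Lemma~\ref{lfixed}(c) this gives $\rho_\epsilon(\Gamma)\le\eta^2/25+C\sqrt\epsilon+o(1)$. The claim follows for small $\epsilon$.

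\textbf{Part (b), first case.} We hide information in random loadings, as in the lower bound of \citet{Niu}. Let $\sigma_g=1$, $b_1=\eta u$ and $b_g=\eta e_1\pm\kappa u$ for $g\ge2$, with independent uniform signs and $\kappa^2=\eta\lambda/(G-1)\to0$. With probability tending to one, the average sign is at most $1/2$ in absolute value. Then, as $t_g\le2$, we have $\sum_gb_gb_g^t/(\lambda t_g)\succeq(\eta/4)I$ on the span of $e_1$ and $u$. Thus $Q\succeq(\eta/5)\Gamma$. Since $|M|^2\to\eta^2/2$, we get $v(\Gamma)\ge\eta^3/11$.

The divergence of $\frac12\mathcal N(z,I)+\frac12\mathcal N(-z,I)$ from $\mathcal N(0,I)$ is at most $\log\cosh|z|^2\le|z|^4/2$. Relative to the law without the $u$-components we may therefore take
\[
I_0=n\eta^2/2+\tfrac32(G-1)\kappa^4n^2\le C\eta^2p .
\]
If $\hat u$ is the direction of $b'$, then $V(b',b_1)\le\eta^2\langle\hat u,u\rangle^2$. By \eqref{fano} with $x=\eta/22$, this is at most $\eta^3/22$ with probability at least $1-C\eta$.

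\textbf{Part (b), second case.} Let $\sigma_g=1$. Compare $b_g=e_1$ for all $g$ with the mixture in which one uniformly chosen group has $(1-\eta)e_1$. The $\chi^2$-divergence is at most $G^{-1}(1-2\eta^2)^{-n/2}\to0$. The two maximin effects are at distance $\eta$. So at some parameter, $|b'-M|\ge\eta/2$ with probability at least $1/2-o(1)$. At all these parameters $|E|_\infty\to0$ by \eqref{variational}. Therefore
\[
\min_gV(b',b_g)\le|M|^2-|b'-M|^2=v(\Gamma)-|b'-M|^2+o(1).\qedhere
\]
\end{proof}

\subsection{Proof of Proposition~\ref{reweight}}

\begin{proof}
For $j=2,3$ we have $\|X_j^tX_j/n^2-I\|=o_P(1)$ and $|X_j^tY_j/n^2-b_j|=o_P(1)$. So the ridge estimator of environment $j$ is a positive multiple of $b_j+o_P(1)$, uniformly in its penalty. That of environment 1 lies in the row space of $X_1$. The weighted estimator solves
\[
\Big(\mu I+\sum_{j=2,3}w_jX_j^tX_j\Big)b'=\sum_{j=2,3}w_jX_j^tY_j+w_1X_1^t(Y_1-X_1b'),
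\]
and the matrix on the left is a positive multiple of $I+o_P(1)$. In both cases, uniformly in all tuning parameters,
\[
b'=z+z'+o_P(1)(|z|+|z'|),
\]
with $z$ in the cone spanned by $b_2$ and $b_3$, and $z'$ in the row space of $X_1$. That row space is uniformly distributed and has dimension $o(p)$, so it is asymptotically orthogonal to $e_1$ and $e_2$. Every $z$ in the cone has $\langle z,e_1\rangle^2\le|z|^2/(1+h^2)$. Hence $V(b',b_1)\le\langle b'/|b'|,e_1\rangle^2\le(1+h^2)^{-1}+o_P(1)$.
\end{proof}

\end{document}
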